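# How Fast Can a Shift-Tracking Bandit Procedure Converge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bandits with distribution shifts, Suk and Kpotufe (2022) adaptively attain three optimal regret bounds: one in terms of total variation, one in terms of the number of *significant shifts*, and one in terms of the lengths of significant phases. We ask how far these guarantees can be strengthened to control the regret of each round when the environment happens to be stationary. We determine the best possible *last-iterate* rate under each guarantee, in every $L^p$ norm and for every number of arms, up to log factors.

The three guarantees separate polynomially. For a fixed number of arms and horizon $T$, the total variation bound allows the ideal rate $T^{-1/2}$. The bound in the number of shifts allows it exactly when $p\le2$. For larger $p$ the optimal rate is $T^{-(p+1)/(4p-2)}$, and uniformly over rounds it is $T^{-1/4}$. The phase-wise bound allows only $T^{-1/(2p)}$, and no polynomial rate uniformly over rounds. All lower bounds use an oblivious adversary.

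## 1 Introduction

In a $K$-armed bandit with changing rewards, a procedure is judged by its dynamic regret $R(\pi,T)$, the reward it loses over $T$ rounds to the best arm of each round. Suk and Kpotufe (2022) isolate the changes that matter, namely $\tilde L$ *significant shifts* at times $\tau_1<\dots<\tau_{\tilde L}$. Their procedure META knows nothing about the environment and satisfies, with $\rho=O(\log^3T)$,

$$R(\pi,T)\le\rho\sum_{i=0}^{\tilde L}\sqrt{K(\tau_{i+1}-\tau_i)},\tag{P}$$

$$R(\pi,T)\le\rho\sqrt{(\tilde L+1)KT},\tag{C}$$

$$R(\pi,T)\le\rho\big(\sqrt{KT}+(KV)^{1/3}T^{2/3}\big),\tag{V}$$

where $V$ is the total variation of the mean rewards. The phase-wise bound (P) implies the counting bound (C) and the variation bound (V).

These bounds are worst-case optimal up to logs, but they do not say how regret is spread over rounds. Even when nothing changes, META keeps launching *replays*, in which it returns to uniform play. A patient or customer who arrives at the start of a late replay is served as badly as the very first one. Procedures designed for stationary problems can instead keep the regret of every round $t$ at $\tilde O(\sqrt{K/t})$. Can an adaptive procedure do the same?

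The answer depends on which bound is required. Let $r_t$ be the expected regret of round $t$ given the past. For fixed $K$, we prove that the following are the optimal rates for $r_t$, $t\asymp T$, in stationary environments, up to logs.

| Required bound | in mean | in $L^2$ | in $L^p$, $p>2$ | uniformly in $t$, w.h.p. |
|---|---|---|---|---|
| (V) | $T^{-1/2}$ | $T^{-1/2}$ | $T^{-1/2}$ | $T^{-1/2}$ |
| (C) | $T^{-1/2}$ | $T^{-1/2}$ | $T^{-\frac{p+1}{4p-2}}$ | $T^{-1/4}$ |
| (P) | $T^{-1/2}$ | $T^{-1/4}$ | $T^{-\frac1{2p}}$ | $1$ |

The last row is what follows from $r_t\le1$ and $\mathbb Er_t\approx T^{-1/2}$ alone, so no improvement is possible under (P). Under (C) and (V) there is polynomial room, and a new procedure uses all of it.

Our lower bounds hide many short best arm switches while preserving each arm's average reward. An isolated pull then carries no information. The procedure must either collect many pairs of nearby pulls or examine some short stretches thoroughly. The moments of $r_t$ limit both options, and the exponent $\frac{p+1}{4p-2}$ is where their costs meet.

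### 1.1 Further Discussion on Related Work

Adaptivity to an unknown number of changes is due to Auer et al. (2019), and the term *replay* to Chen et al. (2019). Abbasi-Yadkori et al. (2023) adapt to best arm switches, and Zhang (2026) recently obtained adaptive switching regret against oblivious adversaries. All of these guarantees are cumulative. Evenly spread exploration is used in change-detection procedures (Besson et al., 2022), whose analyses assume well separated changes.

The closest lower bound is that of Garivier and Moulines (2011), who show that guarding against a change forces many suboptimal pulls in stationary environments. This constrains only the mean of $r_t$, and is consistent with $r_t\approx T^{-1/2}$ at all late rounds. The impossibility results of Marinov and Zimmert (2021) and Qian and Wei (2026) for switching bandits need an adaptive adversary.

Uniform last-iterate guarantees were introduced by Liu et al. (2024). Their bandit criterion bounds the gap of the arm actually pulled, which forbids revisiting a bad arm at all. We bound its conditional expectation, a weaker requirement. Fiegel et al. (2025) prove slow $L^p$ last-iterate rates in zero-sum games with bandit feedback, where the obstruction is different.

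Several tools come from nonparametric testing: mean-preserving mixtures and collision statistics (Ingster, 1993; Paninski, 2008), and moment matching (Lepski et al., 1999). Our procedure uses the inverse-gap sampling of Abe and Long (1999) and random multi-scale blocks as in the adaptive works above.

## 2 Problem Setting

Let $2\le K\le T$ and $T\ge3$. An oblivious adversary fixes the distributions of rewards $Y_t(a)\in[0,1]$, independent across rounds, with means $\mu_t(a)$. A procedure pulls $\pi_t$ and sees $Y_t(\pi_t)$. Write
$$\mu_t^*=\max_a\mu_t(a),\qquad\delta_t(a)=\mu^*_t-\mu_t(a),\qquad R(\pi,T)=\mathbb E\sum_t\delta_t(\pi_t),$$
and $V=\sum_{t\ge2}\max_a|\mu_t(a)-\mu_{t-1}(a)|$. An environment is *stationary* if $V=0$.

**Significant Shifts.** We recall the definition of Suk and Kpotufe (2022). Arm $a$ is *safe* on an interval $I$ if $\sum_{t=s_1}^{s_2}\delta_t(a)<\sqrt{K(s_2-s_1)}$ for all $s_1<s_2$ in $I$. Starting from $\tau_0=1$, let $\tau_{i+1}$ be the first $\tau\le T$ such that no arm is safe on $[\tau_i,\tau]$. After the last shift, set $\tau_{\tilde L+1}=T+1$. Let $\Psi$ denote the sum in (P). Each phase $[\tau_i,\tau_{i+1})$ has a safe arm, and following these arms has regret at most $\Psi$.

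**Lemma 1.** *If $[T]$ is partitioned into intervals $I_1,\dots,I_k$, each with a safe arm, then $\tilde L+1\le k$ and $\Psi\le\sqrt2\sum_j\sqrt{K|I_j|}$.*

*Proof.* No $I_j$ contains two of $\tau_0,\dots,\tau_{\tilde L}$, so the phases cut it into at most two pieces. Now use subadditivity and concavity of the square root. ∎

**Last-Iterate Error.** Let $\mathcal F_t$ be generated by the arms and rewards up to round $t$. The probability $x_t(a)=\mathbb P(\pi_t=a\mid\mathcal F_{t-1})$ is the same function of the history in every environment. Put $r_t=\sum_ax_t(a)\delta_t(a)$.

**Definition 1.** For $1\le p<\infty$, $\Gamma_p(\pi)$ is the supremum of $\max_{T/2<t\le T}(\mathbb Er_t^p)^{1/p}$ over stationary environments. $\Gamma_\infty(\pi)$ is the least $\gamma$ such that $\mathbb P(\max_{T/2<t\le T}r_t>\gamma)\le1/10$ in all stationary environments.

The following floor holds even if no changes have to be tracked.

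**Proposition 1 (Baseline).** *Every procedure has $\Gamma_p(\pi)\ge\frac1{64}\sqrt{K/T}$ for all $p\in[1,\infty]$.*

*Proof.* See Appendix A. ∎

## 3 Results Overview

Fix $p\in[1,\infty]$, and read exponents at $p=\infty$ as limits. The symbol $\lesssim$ hides a factor $C\log^CT$, where $C$ depends only on $p$. Define
$$\phi^{\rm V}_p(T)=\sqrt{\frac KT},\qquad
\phi^{\rm C}_p(T)=\sqrt{\frac KT}\vee K^{\frac1p}(KT)^{-\frac{p+1}{4p-2}},\qquad
\phi^{\rm P}_p(T)=\sqrt{\frac KT}\vee\frac1K\Big(\frac{K^3}T\Big)^{\frac1{2p}}.$$

Our main result is the following.

**Theorem 1 (Lower Bounds).** *Let ${\rm X}\in\{{\rm V},{\rm C},{\rm P}\}$ and $\rho\ge1$. If $\pi$ satisfies (X) in every environment, then*
$$\Gamma_p(\pi)\gtrsim\rho^{-4}\,\phi_p^{\rm X}(T).$$

*Remark 1.* The proof for (C) remains valid when $\tilde L$ is replaced by the number of all distribution changes. It therefore also applies to the guarantees of Auer et al. (2019) and Abbasi-Yadkori et al. (2023).

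All of these rates are attained by the procedure CALM of Section 5, which knows only $K$, $T$, $p$ and X.

**Theorem 2 (Matching Upper Bounds).** *Version X of CALM satisfies (X) in every environment, with $\rho\lesssim1$. In stationary environments:*

- *if $p<\infty$, then $(\mathbb Er_t^p)^{1/p}\lesssim\phi_p^{\rm X}(t)$ for all $t\le T$;*
- *if $p=\infty$, then with probability at least $1-T^{-3}$, $r_t\lesssim\phi_\infty^{\rm X}(t)$ for all $t\le T$.*

CALM may react to changes that leave the best arm alone, which the notion of significant shift is meant to ignore. For version C with $p>2$ this is unavoidable. Call an environment *benign* if arm 1 always has mean $5/8$ and all other means stay in $[1/4,1/2]$. Define $\Gamma'_p$ like $\Gamma_p$, but over benign environments.

**Proposition 2 (Benign Changes).** *Fix $K$. If $\pi$ satisfies (C) with $\rho=T^{o(1)}$, then $\Gamma_p'(\pi)\ge T^{-1/p-o(1)}$.*

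Note that $\frac1p<\frac{p+1}{4p-2}$ for $p>2$. The proof is in Appendix C.

Both theorems use a critical scale. For a time span $n$, let $B=\sqrt{Kn}$ and $h=B^{(p-1)/(2p-1)}$. Then
$$1\le h\le\sqrt B,\qquad h^{2-1/p}=B^{1-1/p},\qquad K^{\frac1p}(Kn)^{-\frac{p+1}{4p-2}}=n^{-1/p}h^{2/p-1}.\tag{1}$$

## 4 Lower Bound Analysis

Proposition 1 settles case (V) and gives the term $\sqrt{K/T}$ in the other cases. In this section $n=T$, and $C_1$ is a large absolute constant.

### 4.1 Hiding Shifts from Isolated Pulls

All rewards are Bernoulli. In the stationary environment $\nu$, arm 1 has mean $5/8$ and the others have mean $1/2$. Under (C) or (P), the expected number of pulls of arms $a\ge2$ in $\nu$ is at most $8\rho B$.

Fix a window $W\subseteq(T/2,T]$ made of $M$ consecutive blocks of length $m$, and fix $q\le1/K$. A *cell* is a pair of a block and an arm $a\ge2$. We modify $\nu$ at random. Independently, each cell is *hot* with probability $q$ and has mean $3/4$. Otherwise it is *cold* and has mean $\frac12-\frac q{4(1-q)}\in[\frac14,\frac12]$. The average mean of each cell is still $1/2$.

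Let $\mathbb P$ and $\mathbb Q$ be the laws of the history under $\nu$ and under the random environment. Let $N$ bound the $\mathbb P$-expected number of pulls of arms $a\ge2$ in $W$. The event $\mathcal E$ that there are at most $10N$ such pulls has $\mathbb P(\mathcal E)\ge0.9$.

**Lemma 2 (Unnoticed Shifts Are Costly).** *Suppose that*
$$KqM\ge200\quad\text{and}\quad Kq|W|\ge160N.\tag{2}$$
*If $\mathbb Q(\mathcal E)\ge0.7$, then the regret averaged over the random environment is at least $Kq|W|/256$.*

*Proof.* The number $H$ of blocks with a hot cell is binomial, with mean in $[KqM/4,KqM]$. By Chebyshev's inequality, $H\ge KqM/8$ with probability at least $0.92$. So with probability at least $1/2$, both this and $\mathcal E$ hold. Arm 1 is then pulled at least $Kq|W|/8-10N\ge Kq|W|/16$ times in these blocks, at cost $1/8$ each. ∎

### 4.2 Relating Information to Last-Iterate Error

**Lemma 3.** *There is $\Lambda\lesssim1$ such that $\mathbb Q(\mathcal E)\ge0.7$ whenever*
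$$\Gamma_p(\pi)\le\frac{\min\{q^{-1/p},\ q^{-2}N^{1/p-1}\}}{\Lambda\,mM^{1/p}}.\tag{3}$$

*Proof.* First let $p<\infty$. Expectations are under $\mathbb P$.

*Counting repeated pulls.* For a cell $c=(J,a)$, let $N_c$ be its number of pulls and let $I_c=\sum_{t\in J}x_t(a)$. Put
$$n_j=\sum_c\mathbb P(N_c\ge j),\qquad\alpha=8mM^{1/p}\Gamma_p(\pi).$$
In $\nu$ we have $\sum_{a\ge2}x_t(a)=8r_t$, so $\sum_c\mathbb EI_c^p\le\sum_J\mathbb E(\sum_{t\in J}8r_t)^p\le\alpha^p$. For $j\ge1$, Hölder's inequality gives
$$\sum_{i>j}n_i=\sum_{c=(J,a)}\mathbb E\sum_{t\in J}x_t(a)\mathbf 1\{c\text{ has at least }j\text{ pulls before }t\}\le\sum_c\mathbb E\big[I_c\mathbf 1\{N_c\ge j\}\big]\le\alpha\,n_j^{1-1/p}.\tag{4}$$

Take $k=1+\lceil p\ln(2\ln T)\rceil$ and $\Lambda=10^6\cdot9^k\lesssim1$. Then $\vartheta=(1-1/p)^{k-1}\le1/(2\ln T)\le1/2$. We use (4) once with $j=1$, and separately iterate $n_{j+1}\le\alpha n_j^{1-1/p}$. Since $n_1\le N\wedge T$, condition (3) yields
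$$q^2\sum_{j\ge2}n_j\le\frac8\Lambda,\qquad qn_k\le(q\alpha^p)^{1-\vartheta}T^\vartheta\le2\sqrt{\frac8\Lambda}.\tag{5}$$

*Bounding the divergence.* The likelihood ratio of a history factorizes over cells, so the $\mathbb Q$-posterior of a cell depends only on the rewards seen in it. One reward multiplies the odds of being hot by at most 3. After $j$ pulls, the posterior probability of being hot is thus at most $3^jq$. The predictive mean lies in $[1/4,3/4]$ and within $3^jq/2$ of $1/2$.

We have $\mathrm{kl}(\frac12,\frac12+z)\le4z^2$ for $|z|\le1/4$. Hence pull $j+1$ of a cell adds at most $9^jq^2$ to $\mathrm{KL}(\mathbb P\|\mathbb Q)$. The first pull adds nothing, since its predictive mean is exactly $1/2$.

For the pulls after the $k$-th, lower bound their conditional $\mathbb Q$-likelihood by its cold component. This costs $\ln(1+\text{posterior odds})\le2q3^k$ once, and at most $q^2$ in expectation per further pull. Altogether, by (5),
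$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le9^kq^2\sum_{j\ge2}n_j+2\cdot3^kq\,n_k\le0.02.$$
Pinsker's inequality gives $\mathbb Q(\mathcal E)\ge0.8$.

*The case $p=\infty$.* Take $\Lambda=10^6$. Interrupt $\pi$ at the first $t>T/2$ with $\sum_{a\ge2}x_t(a)>8\Gamma_\infty(\pi)$, and play arm 1 from that round on. The interrupted procedure has $I_c\le\alpha=8m\Gamma_\infty(\pi)\le1/18$. So (4) holds for it, and $n_{j+1}\le N\alpha^j$. Its divergence is at most
$$q^2N\sum_{j\ge1}(9\alpha)^j\le18q^2N\alpha\le0.02.$$
The event that $\mathcal E$ holds with no interruption has the same probability for both procedures. This probability is at least $0.8$ under $\mathbb P$, and so at least $0.7$ under $\mathbb Q$. ∎

### 4.3 Proof of Theorem 1 for (C)

By (1), the second term of $\phi_p^{\rm C}(T)$ equals $\sqrt{K/T}\,(h/K)^{1-1/p}(h^2/B)^{1/p}$. Also $\phi_p^{\rm C}(T)\le1$. Proposition 1 therefore suffices if $h<K$ or $T<C_1\rho^4$. Otherwise take
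$$q=1/h,\qquad m=\lceil10^6\rho^2/q\rceil,\qquad M=\lfloor T/(2m)\rfloor,\qquad N=8\rho B.$$
Since $h\le\sqrt B\le\sqrt T$, we have $m\le T/4$ and $|W|\ge T/4$. Moreover $KqM\ge B/(8\cdot10^6\rho^2)$ and $Kq|W|\ge B^{3/2}/4$, so (2) holds.

The random environment has at most $2H+3$ stationary pieces. By Lemma 1 and Jensen's inequality, (C) bounds the average regret by
$$\rho\sqrt{3KqM\cdot KT}<Kq|W|/256,\tag{6}$$
where we used $mq\ge10^6\rho^2$ and $|W|\ge T/4$. By Lemmas 2 and 3, condition (3) must fail.

By (1), the minimum in (3) is at least $h^{1/p}/(8\rho)$. As $M\le T/h$, we conclude that $\Gamma_p(\pi)\gtrsim\rho^{-3}T^{-1/p}h^{2/p-1}$. ∎

### 4.4 Proof of Theorem 1 for (P)

Bound (P) allows little regret for a cluster of short phases, so we can pack all shifts into a short window. Proposition 1 suffices if $T<C_1\rho^2K$. Otherwise take
$$q=1/K,\qquad m=\lceil10^6\rho^2K\rceil,\qquad M=\lceil2000\rho B/m\rceil.$$
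Then $200\le M\le B/K$ and $2000\rho B\le|W|\le4000\rho B\le T/4$.

The interval $(T/2,T]$ holds at least $T/(4|W|)$ disjoint windows of this length. In one of them we may take $N=32\rho B|W|/T=O(\rho^2K)$, and (2) holds. By Lemma 1, every realization of the environment satisfies
$$\rho\Psi\le\sqrt2\rho\big(2B+|W|\sqrt{K/m}\big)<|W|/256.$$
So (3) must fail again. Its minimum is now $\Omega(K^{1/p}/\rho^2)$, which gives $\Gamma_p(\pi)\gtrsim\rho^{-4}K^{-1}(K^2/B)^{1/p}$, as claimed. ∎

## 5 Algorithm

CALM (Collision-Aided Low-intensity Monitoring) tests for stationarity while exploring gently. After its first alarm, it runs META afresh on the remaining rounds. Version C with $p<2$ uses the tuning for $p=2$, so we assume $p\ge2$ in that version.

Let $\kappa=C_0\ln T$ and $\iota=\kappa^5$, where $C_0$ is large and depends only on $p$. Let $n_0$ be the least power of two with $n_0\ge K\iota^2$. The first $n_0$ rounds are a warm-up of uniformly random play. They are followed by *epochs* $(n,2n]\cap[T]$ for $n=n_0,2n_0,4n_0,\dots$. In epoch $n$, $B$ and $h$ are as in (1), and $\eta=\iota\sqrt{K/n}\le1$.

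**Reference Values.** Each epoch starts with estimates $\hat\mu(a)\in[0,1]$, specified below. The *leader* is a maximizer of $\hat\mu$, and the *ceiling* is $\theta=\max_a\hat\mu(a)+2\eta$. The *width* $\epsilon_a\in\{\eta,2\eta,4\eta,\dots\}$ is determined by
$$2\epsilon_a\le\theta-\hat\mu(a)<4\epsilon_a.$$
Thus $\epsilon_a\le2$, and the leader has width $\eta$.

**Layers.** Exploration is organized in layers. Each has a peak cost $g$ and an average cost $b$ per round.

| Layer | $g$ | $b$ | Versions |
|---|---|---|---|
| base | $\eta$ | $\eta$ | all |
| fast | $\eta\vee1/K$ | $\eta$ | P |
| rare, one for each $j\ge1$ with $2^j\eta\le2\iota/h$ | $2^j\eta$ | $1/(gn)$ | C |
| collision | $\eta$ | $\eta$ | all |

There is one exception. In version C, the collision layer uses $g=\eta\vee(h\epsilon_a/B)$ for arm $a$ and block length $m$ whenever $\epsilon_am\le h$.

A *channel* is a layer together with a length $m\in\{1,2,4,\dots,n\}$. It splits the epoch into dyadic blocks of length $m$. There are $\lambda=O(\log^2T)$ channels. For a channel and an arm $a$, define
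$$w=\frac b{2K(g\wedge\epsilon_a)},\qquad u=\frac{g\wedge\epsilon_a}{\lambda\epsilon_a},\qquad s=\kappa\Big(\sqrt{\frac mu}+\frac1u\Big).$$
Since $b\le\eta\le g\wedge\epsilon_a$,
$$w\le\frac1{2K},\qquad wu\epsilon_a=\frac b{2K\lambda}.\tag{7}$$

**Play.**

1. Independently for each block of each channel, draw a *label*. It is arm $a$ with probability $w$, and empty with the remaining probability.
2. In each round, pick a channel uniformly at random. If its current block has label $a$, *probe* (pull) arm $a$ with probability $\lambda u$.
3. If there is no probe, pull the leader.

A block with label $a$ thus probes in each of its rounds with probability $u$. The next epoch's $\hat\mu(a)$ is the average reward of the probes of $a$ by the base channel with $m=1$. The first epoch uses the warm-up averages, and empty averages are 0.

**Tests.** For a block $J$ with label $a$, let $X_t=(Y_t(a)-\hat\mu(a))/u$ if the block probes at round $t$, and $X_t=0$ otherwise. Put
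$$Z_J=\sum_{t\in J}X_t,\qquad U_J=Z_J^2-\sum_{t\in J}X_t^2.$$
An alarm is raised as soon as one of the following occurs within an epoch.

- *Drop test.* The running sum of $\hat\mu(\pi_t)-\epsilon_{\pi_t}-Y_t(\pi_t)$ exceeds $\kappa\sqrt n$.
- *Block test.* A completed block of any channel, with label $a$, has $Z_J>\epsilon_am/4+s$.
- *Collision test.* In the collision layer, for some width $\epsilon$ and length $m$ with $\epsilon m\le\iota/g$, the sum $U$ of $U_J$ over completed blocks of length $m$ with labels of width $\epsilon$ exceeds $3\Theta$, where
$$\Theta=wKn(1+m\eta\epsilon)+\iota^3\big(\sqrt{wKnm}/u+s^2\big).$$

## 6 Regret Analysis

**Preliminaries.** "W.h.p." means with failure probability at most $T^{-c}$, where $c$ is made as large as needed through $C_0$. Concentration statements refer to the process that ignores alarms, which agrees with CALM up to the first alarm.

Fix an epoch and condition on its past. Let $\sigma$ be the round of the first alarm, or the epoch's last round if there is none. A *cell* is now a dyadic block $J$ together with any arm $a$. Its *mass* is
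$$D=D_J(a)=\sum_{t\in J}d_t(a),\qquad\text{where }d_t(a)=\mu_t(a)-\hat\mu(a).$$
Write $m=|J|$ and $\epsilon=\epsilon_a$. The cell is

- *heavy* if $D\ge\epsilon m$;
- *visible* in a layer if $D>\epsilon m/4+2s$ for that layer's $s$;
- *small* if $|D|\le\iota s$ for the collision layer's $s$.

A heavy cell with $D>4s$ is visible. A *family* is a set of cells whose blocks are disjoint and end before $\sigma$.

### 6.1 Concentration of the Tests

**Proposition 3** (proof in Appendix B). *In any environment, the following hold w.h.p.*

*(a) Every block with a label $a$ has $|Z_J-D_J(a)|\le s$ and $\sum_{t\in J}X_t^2\le s^2$.*

*(b) Consider any time, width $\epsilon$ and length $m$ in the collision layer. Let $S=w\sum D^2$, summed over all completed small cells of that width and length. Let $U'$ be the part of $U$ that comes from small cells. Then $|U'-S|\le S/2+\Theta$.*

*(c) In each layer, every family of visible cells has $\sum w\le\kappa$.*

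### 6.2 Convergence in Stationary Environments

Let $\mu(a)$ and $\Delta_a$ be the constant means and gaps, and let $e_a=|\hat\mu(a)-\mu(a)|$.

**Lemma 4 (No False Alarms).** *W.h.p. there is no alarm, and in every epoch*
$$\Delta_a\le5\epsilon_a,\qquad e_a\le\epsilon_a/4,\qquad e_a^2\le\eta\epsilon_a\qquad\text{for all }a.\tag{8}$$

*Proof.* We show by induction over epochs that $e_a^2\le\eta(\Delta_a+\eta)/400$. This bound gives $e_a\le(\Delta_a+\eta)/20$, and hence $|\max_a\hat\mu(a)-\mu^*|\le\eta/20$. So $\theta-\hat\mu(a)$ is within 5% of $\Delta_a+2\eta$. It follows that $(\Delta_a+\eta)/5\le\epsilon_a\le2(\Delta_a+\eta)$, which implies (8).

In the first epoch, each estimate uses at least $n/(2K)$ samples w.h.p. In a later epoch, the previous width was at most $3(\Delta_a+\eta)$. By (7) and Chernoff's bound, the estimate then uses $\Omega\big(n\eta/(K(\Delta_a+\eta)\log^2T)\big)$ samples. The sampling times are independent of the rewards being averaged. In both cases, Hoeffding's inequality gives
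$$e_a^2=O\big(\kappa\iota^{-2}\log^2T\big)\cdot\eta(\Delta_a+\eta),$$
which closes the induction.

Given (8), the drop test is silent by Azuma's inequality, and the block test is silent by Proposition 3(a). Every cell entering the collision test is small, since $|D|\le\epsilon m\le\sqrt{\iota\epsilon m/g}\le\iota s$. Also $S\le wKnm\eta\epsilon\le\Theta$. So $U=U'\le2.5\Theta$ by Proposition 3(b). ∎

We can now bound $r_t$. During the warm-up, $r_t\le1\lesssim\sqrt{K/t}$. For $t$ in epoch $n$, let $\mathcal G_{t-1}\supseteq\mathcal F_{t-1}$ also record which channels were picked and which rounds were probes. Let $\mathcal E_t\in\mathcal G_{t-1}$ be the event that (8) holds and no alarm has occurred yet.

If a block has not yet probed, the record is at least as likely under the empty label as under any other. The empty label has prior probability at least $1/2$, so label $a$ has posterior probability at most $2w$. By (7) and (8), on $\mathcal E_t$,
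$$\mathbb E[\Delta_{\pi_t}\mid\mathcal G_{t-1}]\le10\eta+5\sum_{\text{channels}}u\,\epsilon_{\rm label}\,\mathbf 1\{\text{the current block has already probed}\}.\tag{9}$$

For $p<\infty$, a summand in (9) has $p$-th moment at most
$$\sum_aw(1\wedge mu)(u\epsilon_a)^p\le b\max_a\,(1\wedge mu)(u\epsilon_a)^{p-1}.$$
Since $u\epsilon_a\le g$, this is bounded as follows.

- When $g=\eta$, it is at most $\eta^p$.
- In the fast layer, it is at most $\eta(\eta\vee1/K)^{p-1}\lesssim\phi_p^{\rm P}(n)^p$.
- In a rare layer, it is at most $g^{p-2}/n\lesssim h^{2-p}/n$.
- In the collision layer with $g=h\epsilon_a/B$, we have $u\le h/B$ and $\epsilon_am\le h$. So it is $\lesssim\eta h(h/B)^p\lesssim h^{2-p}/n$, by (1).

By (1), $h^{2-p}/n\le\phi^{\rm C}_p(n)^p$. Conditioning down to $\mathcal F_{t-1}$ does not increase $L^p$ norms, and we can ensure $\mathbb P(\mathcal E_t^c)\le T^{-p}$. As $n\asymp t$, this proves the bound on $r_t$ in Theorem 2.

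For $p=\infty$, every layer has $g\lesssim\phi_\infty^{\rm X}(n)$. So (9) gives $r_t\lesssim\phi_\infty^{\rm X}(t)+\mathbb P(\mathcal E_t^c\mid\mathcal F_{t-1})$. By Markov's inequality and a union bound, w.h.p. the last term is at most $1/T$ for all $t$.

### 6.3 Bounding the Undetected Mass

The environment is now arbitrary, and we work on the event of Proposition 3.

**Lemma 5.** *Fix a base, fast or rare layer. A family of heavy cells, each with $D\ge\iota(g^{-1}\vee\sqrt m)$, has total mass $\lesssim K/b$.*

*Proof.* Fix a cell $(J,a)$ of the family. In these layers, $u$ and $w$ do not depend on the block length. Put $H=8\kappa^2/(u\epsilon)\ge1$, and let $G_I=D_I(a)-\epsilon|I|/2$ for dyadic $I\subseteq J$. Then $G_J\ge D/2$. By the AM–GM inequality, $2s\le\epsilon|I|/4+H$ at length $|I|$. So $(I,a)$ is visible whenever $G_I>H$.

Suppose $G_J>H$. The minimal dyadic $I\subseteq J$ with $G_I>H$ are disjoint, and none is a single round. Say there are $k$ of them. At most $k\log_2(2n)$ dyadic blocks in $J$ contain one of them. Among the children of these blocks, those containing none partition $J$, and each has $G\le H$. Hence $G_J\le2kH\log_2(2n)$.

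Suppose instead that $G_J\le H$. Then $\epsilon\le g$, for otherwise $G_J\ge\iota/(2g)>H$. So $u=1/\lambda$ and $4s\le8\kappa\lambda\sqrt m<D$. The cell itself is visible, and $D\le2H$.

In both cases, $J$ contains disjoint visible cells with $\sum w\gtrsim wD/H\gtrsim bD/K$, by (7). Sum over the family and apply Proposition 3(c). ∎

**Proposition 4.** *Let $\Sigma$ be the total mass of a family of $\ell\ge1$ heavy cells.*

*(i) In all versions, $\Sigma\lesssim\sqrt{K\ell n}+\ell\sqrt{n/K}$.*

*(ii) In version P, $\Sigma\lesssim\sqrt{Kn}+\sum_J\sqrt{K|J|}$.*

*(iii) In version C, $\Sigma\lesssim\sqrt{K\ell n}$.*

*(iv) In version V, if all cells have width $\epsilon$, then $\Sigma\lesssim\sqrt{K\ell n}+(K\ell\epsilon)^{1/3}n^{2/3}$.*

*Proof.* Cells with $D<\iota\sqrt m$ contribute $\lesssim\sum_J\sqrt{|J|}\le\sqrt{\ell n}$, and we remove them. Of the rest, those with $D\ge\iota/\eta$ contribute $\lesssim K/\eta\le\sqrt{Kn}$, by Lemma 5 for the base layer. We remove them too. All remaining cells have $D<\iota/\eta=\sqrt{n/K}$, which gives (i).

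For (ii), cells with $D\ge\iota K$ contribute $\lesssim\sqrt{Kn}$, by Lemma 5 for the fast layer. The others have $D\le|J|\wedge\iota K\le\iota\sqrt{K|J|}$.

For (iii) and (iv), part (i) lets us assume $\ell>K^2$. In version C, each rare layer bounds the mass of cells with $\iota/g\le D<2\iota/g$ by
$$\lesssim\min\{Kng,\ \ell/g\}\le\sqrt{K\ell n}.$$
Removing these leaves only cells with $D<h$, and so with $\epsilon m\le h$. Since $h^2\le B$, in both versions every remaining cell has $\epsilon m\le D\le\iota/g$, where $g$ now refers to the collision layer.

It suffices to treat one of the $O(\log^2T)$ combinations of $\epsilon$ and $m$. Cells that are not small are visible in the collision layer. By Proposition 3(c) there are at most $\kappa/w$ of them, so their mass is at most $\kappa\iota/(wg)\lesssim\sqrt{Kn}$.

For the small cells, we use that the collision test is silent before $\sigma$. By Proposition 3(a), a labelled block whose cell is not small has $U_J\ge0$. Hence $S/2-\Theta\le U'\le U\le3\Theta$, so $S\le8\Theta$. From the definitions,
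$$\frac m{uw}\lesssim\frac{K\epsilon m}\eta\le B\epsilon m,\qquad\frac1{u^2w}\lesssim\frac{K\epsilon^2}{\eta g}\lesssim n.$$
Therefore
$$\sum_{\rm small}D^2\le\frac{8\Theta}w\lesssim Kn+KB\epsilon m+Kn\sqrt{\frac{\epsilon^2m}{gB}}.$$

Say our family has $\ell'\le\ell$ such small cells, of total mass $\Sigma'$. They are heavy, so $\Sigma'\ge\ell'\epsilon m$. By Cauchy–Schwarz,
$$\Sigma'^2\lesssim K\ell n+KB\Sigma'+K\ell'n\sqrt{\frac{\epsilon^2m}{gB}}.$$
Here $KB\le\sqrt{K\ell n}$, because $\ell>K^2$.

In version C, $gB\ge h\epsilon\ge\epsilon^2m$. The last term is then at most $K\ell n$, which gives (iii). In version V, $gB\ge K$. The last term is then at most $n\sqrt{K\ell\epsilon\Sigma'}$, which gives (iv). ∎

### 6.4 Bounding the Regret Within Each Epoch

Split the regret at the ceiling: $\delta_t(\pi_t)=(\theta-\mu_t(\pi_t))+(\mu_t^*-\theta)$.

**Below the ceiling.** By (7), $\mathbb E\epsilon_{\pi_t}\le2\eta$ when alarms are ignored. Optional stopping and the drop test give
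$$\mathbb E\sum_{n<t\le\sigma}(\theta-\mu_t(\pi_t))=\mathbb E\sum_{n<t\le\sigma}(\theta-Y_t(\pi_t))\le\kappa\sqrt n+1+5\,\mathbb E\sum_{n<t\le\sigma}\epsilon_{\pi_t}\lesssim\sqrt{Kn}.$$

It remains to bound $A=\sum_{n<t<\sigma}(\mu_t^*-\theta)$ on the event of Proposition 3. Round $\sigma$ and the complement of this event add $O(1)$.

**Above the ceiling, versions P and C.** Replace $\mu_t^*$ by the mean of the safe arm of the current phase, at total cost at most $\Psi$. Split the part of each phase lying in $(n,\sigma)$ into $O(\log T)$ dyadic blocks, and pair them with the safe arm.

Each resulting cell contributes at most $D-2\epsilon m$, so only heavy cells matter. They form a family with $\ell\lesssim\tilde L+1$ and $\sum_J\sqrt{K|J|}\lesssim\Psi$. Proposition 4 gives $A\lesssim\Psi$ in version P, and $A\lesssim\sqrt{(\tilde L+1)KT}$ in version C.

**Above the ceiling, version V.** Let $\xi=\eta\vee(KV/n)^{1/3}$. We show that $A\lesssim n\xi$. Fix a width $\epsilon$, and put $\zeta=\epsilon\vee\xi$ and $f_t=\max\{d_t(a):\epsilon_a=\epsilon\}$. If the best arm of round $t$ has width $\epsilon$, then
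$$\mu_t^*-\theta\le f_t-2\epsilon\le2\xi+f_t\mathbf 1\{f_t\ge2\zeta\}.$$

Greedily split $(n,\sigma)$ into at most $1+2V/\zeta$ intervals, each with variation at most $\zeta/2$. Consider an interval on which $F=\max_tf_t\ge2\zeta$, and an arm $a$ attaining this maximum. Throughout the interval, $d_t(a)\ge3F/4\ge\epsilon$.

Splitting these intervals dyadically gives a family of $\ell\lesssim1+V/\zeta\lesssim n\xi^2/K$ heavy cells, with $\sum_tf_t\mathbf 1\{f_t\ge2\zeta\}\le\frac43\Sigma$. If $V\le\zeta$, then $\ell\lesssim1$ and we apply Proposition 4(i). Otherwise $\ell\epsilon\lesssim V$ and we apply Proposition 4(iv). Both give $\Sigma\lesssim n\xi$. Now sum over the $O(\log T)$ widths.

### 6.5 Summing the Regret over Epochs

The warm-up costs at most $T\wedge n_0\lesssim\sqrt{KT}$, and there are $O(\log T)$ epochs. So the regret up to the first alarm satisfies (X) with $\rho\lesssim1$.

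After the alarm, META satisfies (P), (C) and (V) with $\rho=O(\log^3T)$ for the environment formed by the remaining rounds (Suk and Kpotufe, 2022, Theorem 1 and Corollaries 1 and 2). That environment has variation at most $V$. By Lemma 1, it has at most $\tilde L$ significant shifts, and its phase-wise sum is at most $\sqrt2\Psi$. This completes the proof of Theorem 2. ∎

## 7 Conclusion

The three adaptive guarantees of META have the same cumulative cost in a stationary environment, but they force different amounts of that cost onto individual rounds. We have determined these amounts in every $L^p$ norm, up to log factors. The exact log factors remain open, as does the tightness of Proposition 2 for $2<p<\infty$.

## Appendix A. Proof of Proposition 1

This is the standard argument for simple regret. Let $\Delta=\frac1{16}\sqrt{K/T}$. In environment $a$, arm $a$ is Bernoulli with mean $1/2+\Delta$ and the other arms are fair coins. Compare with the environment where all arms are fair. Pinsker's and Jensen's inequalities give
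$$\frac1K\sum_a\mathbb P_a(\pi_T=a)\le\frac1K+\sqrt{2\Delta^2T/K}\le0.6.$$
So some environment has $\mathbb Er_T\ge0.4\Delta$. Since $r_T\le\Delta$, it also has $\mathbb P(r_T>\Delta/4)\ge0.2$. Hence $\Gamma_p\ge\Delta/4$ for all $p$. ∎

## Appendix B. Proof of Proposition 3

**(a)** Given the label $a$, the $X_t$ are independent, with $\mathbb EX_t=d_t(a)$, $\mathbb EX_t^2\le1/u$ and $|X_t|\le1/u$. Bernstein's inequality gives the first claim. W.h.p. the block has at most $2mu+\kappa$ probes, which gives the second. Take a union bound over blocks.

**(b)** The sum $U'$ has independent terms, one for each block. Given label $a$, write $d_t=d_t(a)$ and $X_t=d_t+z_t$. Then
$$U_J=\Big(D^2-\sum_td_t^2\Big)+2\sum_tz_t(D-d_t)+\sum_{t\ne t'}z_tz_{t'}.$$
Therefore $S-wKn\le\mathbb EU'\le S$. The three terms are orthogonal, so
$$\mathbb E[U_J^2\mid\text{label }a]\le D^4+m^2+8\frac mu(D^2+1)+2\frac{m^2}{u^2}\le15\Big(D^4+\frac{m^2}{u^2}\Big).$$
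The second moments of the terms of $U'$ thus sum to at most $15v$, where $v=\iota^2s^2S+wKnm/u^2$.

Clip each term to $[-4\iota^2s^2,4\iota^2s^2]$. This changes nothing on the event in (a). It changes the total mean by at most 1, because $|U_J|\le(m/u)^2$ is polynomial in $T$. By Bernstein's inequality, w.h.p.
$$|U'-\mathbb EU'|\le\sqrt{\kappa v}+\kappa\iota^2s^2+1\le S/2+\iota^3\big(\sqrt{wKnm}/u+s^2\big).$$
Take a union bound over times, widths and lengths.

**(c)** Visibility is determined at the start of the epoch. Let $t^*$ be the first round by which some set of visible cells with disjoint blocks and $\sum w>\kappa$ is completed. If there is no such round, the claim is trivial.

Fix one such set. Its labels are independent, so with probability at least $1-e^{-\kappa}$ one of its blocks is labelled with the cell's arm. By (a), that block triggers the block test. Hence $\sigma\le t^*$, and every family ends before $t^*$. ∎

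## Appendix C. Proof of Proposition 2

Let $k=\lceil\sqrt{\ln T}\rceil$ and $y_j=\frac14+\frac j{4k}$ for $0\le j\le k$. By Lagrange interpolation, every polynomial $f$ of degree at most $k$ satisfies $f(3/4)=\sum_jc_jf(y_j)$, where
$$c_j=\prod_{i\ne j}\frac{2k-i}{j-i},\qquad\sum_j|c_j|\le\frac{(4k)^k}{k!}\le11^k.$$

Put $q=11^{-k}/K$. Let $F_0$ give $y_j$ probability proportional to $|c_j|$. Obtain $F_1$ from $F_0$ by subtracting $qc_j$ at each $y_j$ and placing mass $q$ at $3/4$. Then $F_1$ is a probability distribution with the same first $k$ moments as $F_0$.

For this $q$, choose $m$, $M$ and $N$ as in Section 4.3. Then $m=T^{o(1)}$, and (2) holds for large $T$. Draw the cell means independently from $F_0$ to define $\mathbb P$, and from $F_1$ to define $\mathbb Q$. All environments under $\mathbb P$ are benign and have $\tilde L=0$. So $\mathbb P(\mathcal E)\ge0.9$, and (4) holds with $\alpha=8mM^{1/p}\Gamma_p'(\pi)$. For $p=\infty$, we interrupt the procedure as in Lemma 3.

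Suppose $\alpha\le e^{-2k}$. By (4), $n_{j+1}\le\alpha(n_j\vee1)$, so $n_{k+1}\le\alpha\vee\alpha^kT\le0.1$ for large $T$. The first $k$ rewards of a cell have the same joint law under both priors. The two histories can therefore be coupled until some cell is pulled $k+1$ times. This gives $\mathbb Q(\mathcal E)\ge0.7$, allowing $0.1$ for an interruption.

The proof of Lemma 2 applies unchanged, calling a cell hot when its mean is $3/4$. Arm 1 is best outside the blocks with a hot cell, so Lemma 1 gives $\tilde L\le2H$, and (6) again bounds the average regret. The two bounds contradict each other. Hence $\alpha>e^{-2k}$, that is, $\Gamma'_p(\pi)\ge T^{-1/p-o(1)}$. ∎
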